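# SINGULAR POINTS OF THE FREE BOUNDARY IN GENERIC FAMILIES OF OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider the obstacle problem $\Delta w=\chi_{\{w>0\}}$ in a smooth bounded domain of $\mathbb R^n$, $n\ge2$, with positive boundary values depending in a locally Lipschitz way on $m$ control parameters. After one generic (or almost any) function is added to the boundary values, the free boundary has at most $m$ singular points for *every* control. This bound is sharp and independent of $n$. For almost any perturbation, the controls with at least $k$ singular points form a set of dimension at most $m-k$. For $C^1$-data, Clarke's generalized gradient of the cost is then given by one adjoint equation at every control.

## 1. FORMULATION OF THE PROBLEM AND KNOWN RESULTS

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth boundary. Put $X=C^1(\partial\Omega)$, and let $X_+$ consist of the strictly positive elements of $X$. For $\varphi\in X_+$ we consider the variational inequality:

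$(\mathrm P_\varphi)$ find $w\in H^1(\Omega)$ with $w\ge0$ and $w=\varphi$ on $\partial\Omega$ such that $\int_\Omega\nabla w\cdot\nabla(v-w)\ge-\int_\Omega(v-w)$ for all $v$ with the same properties.

Its solution $w=w(\varphi)$ lies in $C(\overline\Omega)\cap C^{1,1}_{\rm loc}(\Omega)$ and satisfies $\Delta w=\chi_{\{w>0\}}$. Moreover, $|w(\varphi)-w(\varphi')|\le\max|\varphi-\varphi'|$. The contact set $\Lambda(\varphi)=\{w=0\}$ is a compact subset of $\Omega$.

We use two deep facts. By Caffarelli [1, 2], each point $z\in\partial\Lambda(\varphi)$ is either *regular*, in which case $\Lambda(\varphi)$ is near $z$ the closure of a smooth domain, or *singular*, in which case

$$w(z+x)=p(x)+o(|x|^2)\tag{1}$$

for a quadratic form $p\ge0$ with $\Delta p=1$. By Figalli and Serra [7; § 2] (see also [4]), there is $\alpha=\alpha(n)\in(0,1)$ such that, if $p$ has rank one, then for a unit vector $e$

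$$w(z+x)=\tfrac12\langle e,x\rangle^2+O(|x|^{2+2\alpha}).\tag{2}$$

Now let $f:\mathbb R^m\to X$ be locally Lipschitz and let $a\in X$. We study the family of problems $(\mathrm P_{f(u)+a})$, where the control $u$ runs through the open set

$$U(a)=\{u\in\mathbb R^m;\ f(u)+a\in X_+\}.$$

For variational inequalities in finite dimension, Roubíček [12] showed that a generic sufficiently smooth load leaves at most $m$ semi-active constraints (binding, with zero multiplier) at every control. He derived from his transversality condition a formula for the generalized gradient of the cost. The words "at every control" matter, since an optimal control is not chosen at random.

In $(\mathrm P_\varphi)$ the multiplier is $\chi_{\Lambda(\varphi)}$, and the singular points are the contact points where it has density zero. They are thus the counterpart of the semi-active constraints, and we ask whether the same count holds for them. The proof in [12] applies the theorems of Thom and Sard to finitely many smooth branches of the state operator. No such branches are available here, and the singular set may be infinite.

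The published genericity results concern *almost every* parameter. Schaeffer [13] conjectured that generic free boundaries have no singular points, and Monneau [10] proved this for $n=2$. Figalli, Ros-Oton and Serra [6] proved that, in an increasing one-parameter family, the singular set is $\mathcal H^{n-4}$-null for almost every parameter, hence empty if $n\le4$. For the Hele-Shaw flow they bounded the dimension of the set of singular times by $1/4$ for $n=2$ and by $1/2$ for $n=3$. The recent preprint [16] treats generic regularity for $n=6$.

We prove the following in every dimension $n\ge2$ (Theorems 4.1 and 4.2).

i) For generic $a$, and also for almost every $a$, the problem $(\mathrm P_{f(u)+a})$ has at most $m$ singular points for every $u\in U(a)$.

ii) For almost every $a$, the controls with at least $k$ singular points, $1\le k\le m$, form a set of $\sigma$-finite $\mathcal H^{m-k}$-measure.

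Both bounds are sharp. For $m=1$, almost every perturbed family has only countably many singular times, with exactly one singular point at each. For $m=0$ we obtain Schaeffer's assertion, with genericity understood as in Section 4.

Several tools are borrowed. The weight $|x|^{-n-2}$ in Section 2 comes from Monneau's monotonicity formula [10], and the three-ball argument is of the type used by Simon [14]. Lemma 3.2 is a Runge theorem, proved by duality as in Lax [8]. The use of Lipschitz coverings to measure codimension follows Zajíček [15].

Section 2 shows that a singular point imposes one more condition than it has degrees of freedom. Section 3 deduces that the data with $k$ singular points have codimension at least $k$. Section 4 treats genericity and the generalized gradient.

## 2. LOCAL CONDITIONS IMPOSED BY A SINGULAR POINT

We begin with an informal count. Suppose that two solutions are singular at the origin, so that their difference is $O(|x|^2)$. If it were harmonic, this would mean $n+1$ linear conditions, whereas the position of the point has $n$ degrees of freedom.

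In the case (2) the contact sets may fill a whole hyperplane, and the vector $e$ brings $n-1$ further degrees of freedom. For functions vanishing on $\{x_n=0\}$ and harmonic elsewhere, decay faster than $|x|^2$ excludes the $2n$ terms $x_n^\pm$ and $x_ix_n^\pm$, $i<n$. Again one condition is left over. We must justify these counts knowing only that the contact sets lie in a thin region.

Throughout, "vanishing on a compact set" means vanishing there up to a set of capacity zero. We write $B_r$ for the ball of radius $r$ about $0$ and put $R_0=2n+1$.

**Definition 2.1.** Let $\Gamma$ be closed. An $H^1$-function $v$ is *$\Gamma$-admissible* in an open set if $v^+$ and $v^-$ are subharmonic there and $v$ is harmonic outside $\Gamma$.

Such a function satisfies

$$|\Delta v|\le\Delta|v|\ \text{ as measures},\qquad \int\nabla v\cdot\nabla(\omega v)\le0\tag{3}$$

for every smooth $\omega\ge0$ with compact support. Hence $\nabla v$ and the mass of $|\Delta v|$ are locally controlled by the $L^2$-norm of $v$. Also, the spherical means of $v^2$ are nondecreasing in the radius.

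The difference of two solutions is admissible whenever $\Gamma$ contains both contact sets. A function that vanishes on $\Gamma$ and is harmonic elsewhere is admissible too, and then the integral in (3) is zero.

**Definition 2.2.** Given $\varepsilon>0$, a *model* is a triple $(\Gamma,\mathcal C,\mathcal P)$ of one of the following two kinds.

*First kind.* Here $\Gamma=\{\operatorname{dist}(x,L)\le\varepsilon|x|\}$ for a subspace $L$ of codimension two. The cone $\mathcal C$ is the closure in $L^2(B_1)$ of the $\Gamma$-admissible functions on $B_1$ that are $O(|x|^2)$. The space $\mathcal P$ consists of the affine functions, so $\dim\mathcal P=n+1$.

*Second kind.* Here $\Gamma=\{|x_n|\le\varepsilon|x|^{1+\alpha}\}$, and $\mathcal C$ is defined in the same way with $O(|x|^{2+\alpha})$. The space $\mathcal P$ is spanned by the affine functions and $x_1x_n,\dots,x_{n-1}x_n$, so $\dim\mathcal P=2n$.

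**Theorem 2.1.** There are $R>R_0$ and $\varepsilon>0$, depending only on $n$, with the following property. Let $(\Gamma,\mathcal C,\mathcal P)$ be a model and let $\Lambda\subset\Gamma\cap\overline B_{R_0}$ be compact. For $P\in\mathcal P$, let $W_P\in H^1(B_R)$ equal $P$ on $\partial B_R$, vanish on $\Lambda$, and be harmonic elsewhere. Then $W_P|_{B_1}\notin\mathcal C$ unless $P=0$.

For the second kind we need an inequality on the cylinder $\mathbb R\times S$, where $S$ is the unit sphere. To a function $v$ we assign $\psi(s,\theta)=e^{-2s}v(e^s\theta)$. Then

$$\Delta v=\psi''+b\psi'-A\psi,\qquad b=n+2,\quad A=-\Delta_S-2n,$$

where the prime means $\partial/\partial s$. On spherical harmonics of degree $l$, the operator $A$ equals $(l-2)(l+n)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_S$ refer to $L^2(S)$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R\times S)$. We understand $\langle A\cdot,\cdot\rangle$ as a form on $H^1(S)$ and put

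$$\mathcal E(\psi)=\int_{\mathbb R}\big(\|\psi'\|_S^2+\langle A\psi,\psi\rangle\big)\,ds=\int_{\mathbb R^n}\nabla v\cdot\nabla\big(|x|^{-n-2}v\big)\,dx .$$

For a Lipschitz function $\zeta$ on $S$, define the distribution

$$e[\zeta]=\langle\psi,\zeta\rangle''+b\langle\psi,\zeta\rangle'-\langle A\psi,\zeta\rangle .$$

If $\Delta v$ is a measure, then $e[\zeta]$ is the image of $\zeta(x/|x|)\,|x|^{-n}\Delta v$ under $x\mapsto\log|x|$.

The form $\mathcal E$ has negative directions, coming from the degrees $0$ and $1$. We control them with the following functions, all of which vanish on the equator $\{\theta_n=0\}$:

$$\zeta_0=|\theta_n|\big(6-(n+3)\theta_n^2\big),\qquad \zeta_i=\theta_i|\theta_n|\quad(1\le i<n),\qquad \zeta_n=\theta_n .$$

**Lemma 2.1.** Let $\psi\in H^1(\mathbb R\times S)$, and suppose that the $e[\zeta_i]$ are measures with

$$\eta=\sum_{i=0}^n\int(1+|s|)\,d|e[\zeta_i]|<\infty .$$

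Then, with constants $c,C>0$ depending only on $n$,

$$c\|\psi'\|^2\le\mathcal E(\psi)+C\eta\big(\eta+\|\psi(0)\|_S\big).$$

*Proof.* First we check that each $\zeta_i$ has no component of degree two and satisfies $\langle A\zeta_i,\zeta_i\rangle\le0$. For $i\ge1$ the function is odd, and on each hemisphere it is a spherical harmonic of degree one or two vanishing on the equator. This gives both claims.

For $\zeta_0$, write $t=\theta_n$. The means $M_l$ of $|t|^l$ over $S$ satisfy $(n+l)M_{l+2}=(l+1)M_l$. Hence $\zeta_0$ has mean $4nM_1/(n+1)$, and $t^2\zeta_0$ has mean $4M_1/(n+1)$. Thus $\zeta_0$ is orthogonal to $t^2-1/n$ and, being zonal, to all harmonics of degree two. Next,

$$\tfrac{n+2}3\,\zeta_0=(n+1)Z_1+(n+3)Z_3,\qquad Z_1=|t|,\quad Z_3=|t|\big(1-\tfrac{n+2}3t^2\big).$$

On each hemisphere, $Z_1$ and $Z_3$ are Dirichlet eigenfunctions of $A$ with eigenvalues $-(n+1)$ and $n+3$. Moreover, $\|Z_3\|_S^2/\|Z_1\|_S^2=2(n-1)/(3(n+4))$. Therefore $\langle A\zeta_0,\zeta_0\rangle<0$, because

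$$3(n+4)(n+1)^3-2(n-1)(n+3)^3=n^4+5n^3+9n^2+39n+66>0 .$$

Now decompose $\psi$ according to parity in the coordinates. Let $\psi_0$ be the part even in all coordinates, with its component of degree two removed. For $i\ge1$, let $\psi_i$ be the part odd in $\theta_i$ and even in the other coordinates. The remainder $\psi_*$ has only degrees $\ge2$, so $\mathcal E(\psi_*)\ge\|\psi_*'\|^2$. The decomposition is orthogonal for $\mathcal E$, and $e[\zeta_i]$ depends only on $\psi_i$. It thus suffices to treat one $\psi_i$.

In the class of $\psi_i$, the operator $A$ has one normalized eigenfunction $Y$ with a negative eigenvalue $-\sigma$. The rest of its spectrum there is at least $\gamma$, where

$$(\sigma,\gamma)=(2n,\,2n+8)\ \text{ for } i=0,\qquad (\sigma,\gamma)=(n+1,\,n+3)\ \text{ for } i\ge1 .$$

In both cases

$$b^2(\gamma-\sigma)>2\sigma\gamma.\tag{4}$$

Since $\langle A\zeta_i,\zeta_i\rangle\le0$, we can rescale $\zeta_i$ so that $\zeta_i=Y+Z$ with $Z\perp Y$. Then $\langle AZ,Z\rangle\le\sigma$ and $\|Z\|_S^2\le\sigma/\gamma$.

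Write $\psi_i=\beta Y+\xi$ with $\xi\perp Y$, put $e=e[\zeta_i]$, and take the Fourier transform in $s$. With $\lambda=\sigma-\tau^2+\mathrm ib\tau$ we obtain

$$\lambda\hat\beta-\hat e=\langle(A+\tau^2-\mathrm ib\tau)\hat\xi,Z\rangle .$$

Put $H=\langle(A+\tau^2)\hat\xi,\hat\xi\rangle\ge(\gamma+\tau^2)\|\hat\xi\|_S^2$. The Cauchy–Schwarz inequality gives

$$|\lambda\hat\beta-\hat e|^2\le H\,\big\langle\big(A+\tau^2+b^2\tau^2(A+\tau^2)^{-1}\big)Z,Z\big\rangle\le HN,\tag{5}$$

where $N=\sigma+\tau^2(\sigma/\gamma+b^2\sigma/\gamma^2)$. For $\tau^2<\sigma$, put $D=|\lambda|^2/(\sigma-\tau^2)$. Then $D\ge\sigma+\tau^2(b^2/\sigma-1)$, and (4) yields

$$D-N\ge\tau^2\,\frac{\sigma+\gamma}{\gamma}\Big(\frac{b^2(\gamma-\sigma)}{\sigma\gamma}-1\Big)\ge\tau^2 .$$

Hence $N/D\le1-c\tau^2$. Expanding the square in (5), we get for these $\tau$

$$(\sigma-\tau^2)|\hat\beta|^2\le(1-c\tau^2)H+2\operatorname{Re}\big(q\hat\beta\,\overline{\hat e}\big),\qquad q=\lambda/D=1+O(|\tau|).$$

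The spectral density of $\mathcal E(\psi_i)$ is $(\tau^2-\sigma)|\hat\beta|^2+H$. Since $|\lambda|$ is bounded away from zero, (5) also gives $|\hat\beta|^2\le C(H+|\hat e|^2)$ for $\tau^2\le2\sigma$. Considering separately the ranges $\tau^2<\sigma$, $\sigma\le\tau^2\le2\sigma$ and $\tau^2>2\sigma$, and using $|\hat e|\le C\eta$, we arrive at

$$c\|\psi_i'\|^2\le\mathcal E(\psi_i)+C\eta^2+C\Big|\int_{\tau^2<\sigma}q\hat\beta\,\overline{\hat e}\,d\tau\Big| .$$

Finally, $q\,\overline{\hat e}=\overline{\hat e(0)}+O(\eta|\tau|)$. By Fourier inversion, $|\int_{\tau^2<\sigma}\hat\beta\,d\tau|\le C(|\beta(0)|+\|\beta'\|_{L^2})$. The last term above is therefore at most $C\eta(|\beta(0)|+\|\beta'\|_{L^2})$, and Young's inequality completes the proof. □

*Proof of Theorem 2.1.* We treat the second kind first, since it determines $R$. Let $R\ge16R_0$. The constants $C$ below are independent of $R$, $\varepsilon$ and $\Lambda$.

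Suppose that $W=W_P$ is the limit in $L^2(B_1)$ of $\Gamma$-admissible functions $v_j=O(|x|^{2+\alpha})$. By (3), which is an equality for $W$,

$$\limsup_j\int\omega|\nabla v_j|^2\le\tfrac12\int W^2\Delta\omega=\int\omega|\nabla W|^2$$

for all smooth $\omega\ge0$ with compact support in $B_1$. Thus $v_j\to W$ in $H^1_{\rm loc}(B_1)$.

Choose a cut-off $\omega_0$ equal to $1$ on $B_{1/2}$ and supported in $B_{3/4}$. Choose another, $\omega_R$, obtained by scaling, equal to $1$ on $B_{R/4}$ and supported in $B_{R/2}$. Put

$$\tilde v_j=\omega_0v_j+(\omega_R-\omega_0)W .$$

Let $\psi_j$ and $\psi$ correspond to $\tilde v_j$ and $W$ on the cylinder. The decay of $v_j$ and (3) imply $\psi_j\in H^1(\mathbb R\times S)$. Put

$$s_0=\log 2R_0,\qquad M=\|\psi(s_0)\|_S,\qquad D_j=\|\psi_j'\| .$$

Then $\|\psi_j(s)\|_S\le M+|s-s_0|^{1/2}D_j$. Moreover, the spherical $L^2$-means of $W$ in $B_{2R_0}$ are at most $CM$. Our aim is to show that $M=0$.

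Let $\zeta$ be one of the functions $\zeta_0,\dots,\zeta_n$ or $\theta_i\theta_n$, $i<n$, and let $e_j[\zeta]$ correspond to $\psi_j$. In $B_{R/4}$, the Laplacian of $\tilde v_j$ equals $\omega_0\Delta v_j+(1-\omega_0)\Delta W$ plus a function supported in $\overline B_{3/4}\setminus B_{1/2}$ that tends to zero in $L^1$. The first two terms are carried by $\Gamma\cap\overline B_{R_0}$, where $|\zeta|\le C\varepsilon|x|^\alpha$.

By (3), the mass of $|x|^{-n}|\Delta v_j|$ on $\{r/2<|x|\le r\}$ is at most $C\|\psi_j(\log2r)\|_S$ for $r\le1/4$. The remaining mass of those two terms is at most $CM+o(1)$, where $o(1)$ refers to $j\to\infty$. Summing over dyadic annuli, we obtain

$$\int_{s<\log(R/4)}(1+|s|)\,d|e_j[\zeta]|\le C\eta_j,\qquad \eta_j=\varepsilon(M+D_j)+o(1).\tag{6}$$

Next we show that

$$\|\psi(\log r)\|_S\le C(M/r+\eta_j)\qquad\text{for }2R_0\le r\le R.\tag{7}$$

Expand $W$ in spherical harmonics in $B_R\setminus\overline B_{R_0}$, where it is harmonic. There are three types of coefficients.

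- Those not represented in $\mathcal P$ vanish at $r=R$, so their absolute values are nonincreasing in $r$.
- Those of degree at most one are bounded by $CMr$, being determined by their values at the radii $3R_0/2$ and $2R_0$.
- The function $z=\langle\psi_j,\theta_i\theta_n\rangle$ solves $z''+bz'=e_j[\theta_i\theta_n]$ and tends to zero at $-\infty$. Hence $z(s)=b^{-1}\int_{-\infty}^s(1-e^{-b(s-t)})\,de_j[\theta_i\theta_n](t)$, and (6) bounds $z$ by $C\eta_j$ at the same two radii. Since $\langle\psi,\theta_i\theta_n\rangle$ has the form $c_1+c_2e^{-bs}$ for $r>R_0$, this bound persists up to $r=R$.

This proves (7).

Put $\kappa_j=M/R+\eta_j$. By (7) and interior estimates, $\psi$ and its first derivatives are $O(\kappa_j)$ for $R/6\le|x|\le R/2$. Together with (6), this shows that the number $\eta$ of Lemma 2.1 for $\psi_j$ is at most $C\kappa_j\log R$.

To estimate $\mathcal E(\psi_j)$, split the weight $|x|^{-n-2}$ by a smooth partition of unity into three parts. They are supported in $B_{1/2}$, in $B_{R/4}\setminus\{0\}$, and outside $B_{R/6}$, respectively. The first part contributes a nonpositive amount by (3); the decay of $v_j$ justifies the singular weight. The contribution of the second converges to the corresponding integral for $W$, which is zero. The third contributes $O(\kappa_j^2)$. Since $\|\psi_j(0)\|_S\le CM$, Lemma 2.1 gives

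$$cD_j^2\le C\kappa_j\log R\,\big(\kappa_j\log R+M\big)+o(1).$$

Given $\delta>0$, we can therefore take $R$ large, and then $\varepsilon$ small, to obtain $D_j\le\delta M+o(1)$. For $2R_0\le r\le R/4$, estimate (7) now yields

$$M\le\|\psi(\log r)\|_S+(\log r)^{1/2}D_j\le\Big(\frac Cr+C\varepsilon(1+\delta)+\delta(\log r)^{1/2}\Big)M+o(1).$$

Choose $r$, $\delta$, $R$ and $\varepsilon$, in this order, so that the bracket is less than one. Then $M=0$, so $W=0$ in $B_{2R_0}$. By analytic continuation $W=0$ in $B_R$, whence $P=0$. The argument remains valid if $\varepsilon$ is decreased.

Now consider the first kind, with $R$ fixed. We may fix $L$ by a rotation. Let $m_r(v)$ be the mean of $v^2$ over $B_r$. We claim that, for small $\varepsilon$, every $\Gamma$-admissible $v$ on $B_1$ satisfies

$$8m_{1/2}(v)\ge m_1(v)\quad\Longrightarrow\quad8m_{1/4}(v)\ge m_{1/2}(v).\tag{8}$$

Otherwise, take counterexamples with $m_1=1$ and $\varepsilon\to0$. A subsequence converges in $L^2_{\rm loc}$ to a function $v\in H^1_{\rm loc}$, harmonic off $L$. As $L$ has capacity zero, $v$ is harmonic. It is nonzero and satisfies $8m_{1/4}+m_1/8\le2m_{1/2}$. Writing $m_r(v)=\sum c_lr^{2l}$ with $c_l\ge0$, we get $\sum c_l(4^{-l}-1/8)^2\le0$, a contradiction.

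The implication (8) can be iterated, since $\Gamma$ is a cone. Its hypothesis therefore fails for every nonzero admissible $v=O(|x|^2)$. Consequently $8m_{1/2}\le m_1$ on $\mathcal C$. On the other hand, the capacity of $\Gamma\cap\overline B_{R_0}$ tends to zero with $\varepsilon$. Hence $W_P\to P$ in $H^1(B_R)$, uniformly in $\Lambda$ and in $P$ from the unit sphere of $\mathcal P$. Affine functions satisfy $4m_{1/2}\ge m_1$, so $W_P|_{B_1}\notin\mathcal C$ for small $\varepsilon$ and $P\neq0$. □

## 3. CODIMENSION OF THE DATA WITH $k$ SINGULAR POINTS

We fix $R$ and $\varepsilon$ from Theorem 2.1. For $\varphi\in X_+$ and $h\in X$, let $V_h\in H^1(\Omega)$ equal $h$ on $\partial\Omega$, vanish on $\Lambda(\varphi)$, and be harmonic elsewhere. This corresponds to treating every semi-active constraint as active. The function $V_1$ is subharmonic, and

$$\mu(\varphi)=\Delta V_1\in H^{-1}(\Omega)$$

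is the capacitary measure of the contact set.

In general $V_h$ is not the derivative of $w$. It does act as the derivative along sequences on which $\mu$ converges.

**Lemma 3.1.** Let $\varphi_j',\varphi_j''\to\varphi$ in $X_+$, and let $(\varphi_j'-\varphi_j'')/\delta_j\to h$ in $X$, where $\delta_j>0$. Suppose that either

(a) $\mu(\varphi_j')$ and $\mu(\varphi_j'')$ converge to $\mu(\varphi)$ in $H^{-1}(\Omega)$, or

(b) $w(\varphi)$ has finitely many singular points.

Then $v_j=(w(\varphi_j')-w(\varphi_j''))/\delta_j\to V_h$ in $L^2(\Omega)$.

*Proof.* Write $\Lambda=\Lambda(\varphi)$. The solutions converge uniformly, so their contact sets eventually lie in any given neighbourhood of $\Lambda$. We have $v_j\Delta v_j\ge0$. Testing with $v_j$ minus an extension of its boundary values supported near $\partial\Omega$ shows that $v_j$ is bounded in $H^1(\Omega)$. Any weak limit $V$ has trace $h$ and is harmonic off $\Lambda$, and $|V|$ is subharmonic. It remains to prove that $V$ vanishes on $\Lambda$.

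In case (a), $v_j^+$ vanishes on $\Lambda(\varphi_j')$ and $v_j^-$ vanishes on $\Lambda(\varphi_j'')$. Also $v_j^\pm\to V^\pm$ weakly in $H^1$. Passing to the limit, with a cut-off near $\partial\Omega$, gives $\langle\mu(\varphi),|V|\rangle=0$. Put $M=\max|h|$ and $g=(|V|-MV_1)^+\in H^1_0(\Omega)$. Since $0\le g\le|V|$,

$$\int|\nabla g|^2=\int\nabla|V|\cdot\nabla g+M\langle\mu(\varphi),g\rangle\le0 .$$

Thus $|V|\le MV_1$, and $V$ vanishes on $\Lambda$.

In case (b), recall that a solution positive at a point has supremum at least $r^2/2n$ on each ball of radius $r$ about that point contained in $\Omega$ (see [2]). Hence $v_j=0$ for large $j$ on every compact subset of the interior of $\Lambda$. So $V$ vanishes in that interior, and therefore also on the regular part of $\partial\Lambda$. The remaining finite set has capacity zero. □

**Definition 3.1.** Fix a countable dense family of subspaces of codimension two. Fix also finitely many Lipschitz maps from the closed unit ball of $\mathbb R^{n-1}$ into the orthogonal group, such that every unit vector is the last column of one of their values.

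A *pattern* consists of a rational $\rho>0$ and $k$ models $(\Gamma_i,\mathcal C_i,\mathcal P_i)$. Each model of the first kind uses one of the fixed subspaces, and each model of the second kind is assigned one of the fixed maps.

A *configuration* with this pattern is a pair $(\varphi,y)$. Here $\varphi\in X_+$, and $y\in\mathbb R^d$ lists points $z_1,\dots,z_k\in\Omega$ and one argument for each assigned map. Let $Q_i$ be the resulting matrix, with $Q_i=I$ for the first kind. Put $T_ix=z_i+\rho Q_ix$ and $w_i=w(\varphi)\circ T_i$. We require that:

- the balls $T_i(\overline B_{R_0})$ are disjoint and contained in $\Omega$;
- $w_i\le\rho^2$ on $\partial B_1$, and $\{w_i=0\}\cap\overline B_{R_0}\subset\Gamma_i$;
- $w_i=O(|x|^2)$ for the first kind, and $w_i=\rho^2x_n^2/2+O(|x|^{2+\alpha})$ for the second.

There are countably many patterns. A model contributes $n$ or $2n-1$ coordinates to $y$, so

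$$\sum_{i=1}^k\dim\mathcal P_i=d+k.\tag{9}$$

Every $\varphi$ with at least $k$ singular points occurs in a configuration. Indeed, if $p$ in (1) has rank at least two, the nearby contact points $z+x$ lie within $o(|x|)$ of $z+\ker p$. If $p$ has rank one, (2) shows that they satisfy $|\langle e,x\rangle|\le C|x|^{1+\alpha}$. Since also $p\le|x|^2/2$, all the requirements hold for suitable models and small $\rho$.

**Lemma 3.2.** Let $(\varphi,y)$ be a configuration. Suppose that $W_i\in H^1(B_{R_0})$ vanishes on $\{w_i=0\}$ and is harmonic elsewhere, $i=1,\dots,k$. Then $(W_i|_{B_1})_i$ lies in the closure of the range of the bounded operator

$$G:X\to L^2(B_1)^k,\qquad Gh=(V_h\circ T_i)_i .$$

*Proof.* Write $\Lambda=\Lambda(\varphi)$ and $B=\bigcup T_i(\overline B_1)$. Let $W=W_i\circ T_i^{-1}$ on $T_i(B_{R_0})$. Suppose that $g\in L^2(B)$, extended by zero, is orthogonal to all $V_h$. We must show that it is orthogonal to $W$.

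Let $\pi\in H^1_0(\Omega\setminus\Lambda)$ solve $-\Delta\pi=g$ in $\Omega\setminus\Lambda$. Take a smooth $\phi$ supported near $\partial\Omega$, with trace $h$. Testing with $V_h-\phi$ gives $\int_\Omega\nabla\pi\cdot\nabla\phi=0$. So the extension of $\pi$ by zero is harmonic near $\partial\Omega$. Hence $\pi$ vanishes on each component of $\Omega\setminus(\Lambda\cup B)$ whose closure meets $\partial\Omega$.

Let $O$ be any other component, and let $z\in O$. The function $w(x)-|x-z|^2/2n$ is harmonic in $O$ and positive at $z$. It is therefore positive at some $x\in\partial O$. This point is not in $\Lambda$, so $x\in\partial B$ and $|x-z|^2<2nw(x)\le2n\rho^2$.

Since $1+\sqrt{2n}<R_0$, the function $\pi$ has compact support in $\bigcup T_i(B_{R_0})$. It follows that $\int gW=\int\nabla\pi\cdot\nabla W=0$. □

**Theorem 3.1.** Let $\mathcal D$ be a dense linear subspace of $X$, and let $k\ge1$. There is a countable family of closed sets $\mathcal Z\subset X\times\mathbb R^d$, with $d$ depending on $\mathcal Z$, having the following properties.

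i) If $\varphi\in X_+$ has at least $k$ singular points, then $(\varphi,y)\in\mathcal Z$ for some $\mathcal Z$ and $y$.

ii) Each $\mathcal Z$ has a bounded projection to $\mathbb R^d$. It admits a constant $C$ and a subspace $E\subset\mathcal D$ of dimension $d+k$ such that

$$\|\varphi'-\varphi''\|_X\le C\big(\operatorname{dist}(\varphi'-\varphi'',E)+|y'-y''|\big)\tag{10}$$

for all $(\varphi',y'),(\varphi'',y'')\in\mathcal Z$.

*Proof.* Fix a pattern. Give its configurations the topology induced by

$$(\varphi,y)\mapsto(\varphi,y,\mu(\varphi))\in X\times\mathbb R^d\times H^{-1}(\Omega).$$

They form a separable metric space. It suffices to prove (10), with some $E$ and $C$, in a neighbourhood of each configuration $(\varphi,y)$. Countably many such neighbourhoods then cover the space, and (10) passes to their closures in $X\times\mathbb R^d$.

Apply Theorem 2.1 to the compact sets $\{w_i=0\}\cap\overline B_{R_0}$. By (9), the functions $W_P$ give a subspace $F\subset L^2(B_1)^k$ of dimension $d+k$ that meets the closed cone $\mathcal C=\prod\mathcal C_i$ only at zero. The unit sphere of $F$ thus has positive distance from $\mathcal C$. By Lemma 3.2, we can approximate a basis of $F$ by elements of $G(\mathcal D)$. This gives a subspace $E\subset\mathcal D$ of dimension $d+k$ such that

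$$Gh\notin\mathcal C\qquad\text{for }0\ne h\in E.\tag{11}$$

Suppose that (10) fails in every neighbourhood of $(\varphi,y)$, for every $C$. Then there are configurations $(\varphi_j',y_j')$ and $(\varphi_j'',y_j'')$ converging to $(\varphi,y)$ such that

$$\delta_j=\|\varphi_j'-\varphi_j''\|_X>0,\qquad \operatorname{dist}(\varphi_j'-\varphi_j'',E)+|y_j'-y_j''|=o(\delta_j).$$

Along a subsequence, $(\varphi_j'-\varphi_j'')/\delta_j\to h\in E$ with $h\ne0$. Let $T'_{ij}$ and $T''_{ij}$ be the maps associated with these configurations. By Definition 3.1,

$$\big(w(\varphi_j')\circ T'_{ij}-w(\varphi_j'')\circ T''_{ij}\big)/\delta_j\in\mathcal C_i .$$

The solutions are uniformly Lipschitz on compact subsets of $\Omega$. Replacing $T''_{ij}$ by $T'_{ij}$ therefore changes this quotient by $o(1)$. By Lemma 3.1(a), the quotient converges to $V_h\circ T_i$ in $L^2(B_1)$. Hence $Gh\in\mathcal C$, contradicting (11). □

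## 4. GENERICITY AND EVALUATION OF $\partial J(u)$

A property is *generic* on a complete metric space if it holds on a dense $G_\delta$ subset. To define "almost every", take a linearly independent sequence $(h_l)$ with dense span in $X$. Take independent real random variables $t_l$ having densities, such that

$$a=\sum_lt_lh_l\tag{12}$$

converges in $X$ almost surely. For example, the $h_l$ may be restrictions of polynomials and the $t_l$ uniform on rapidly shrinking intervals. Then $a$ is as smooth and as small as we wish.

Both theorems below rest on one observation. Take a set $\mathcal Z$ from Theorem 3.1 and a closed ball $B\subset\mathbb R^m$. The set

$$Z(a)=\{(u,y)\in B\times\mathbb R^d;\ (f(u)+a,y)\in\mathcal Z\}$$

is compact and depends upper semicontinuously on $a$. Fix $a_0\in X$. If $(u,y)\in Z(a_0+h)$ and $(u',y')\in Z(a_0+h')$ with $h,h'\in E$, then (10) gives

$$\|h-h'\|_X\le C(|u-u'|+|y-y'|).$$

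So the sets $Z(a_0+h)$ are the level sets of a Lipschitz map from a bounded subset of $\mathbb R^{m+d}$ into the $(d+k)$-dimensional space $E$. Its image is a null set if $k>m$. If $k\le m$, the coarea inequality [5; 2.10.25] applies. Hence, for Lebesgue almost every $h\in E$,

$$Z(a_0+h)=\emptyset\ \text{ if }k>m,\qquad\mathcal H^{m-k}(Z(a_0+h))<\infty\ \text{ if }k\le m.\tag{13}$$

**Theorem 4.1.** Let $n\ge2$ and $m\ge0$, and let $f:\mathbb R^m\to X$ be locally Lipschitz. For $1\le r\le\infty$, the following property of $a$ is generic on $C^r(\partial\Omega)$:

$$w(f(u)+a)\ \text{ has at most } m\text{ singular points for every }u\in U(a).\tag{14}$$

*Proof.* Apply Theorem 3.1 with $k=m+1$ and $\mathcal D=C^\infty(\partial\Omega)$. Each set $\{a\in C^r(\partial\Omega);\ Z(a)\ne\emptyset\}$ is closed, and by (13) it has empty interior. Countably many such sets contain all $a$ that violate (14). □

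**Theorem 4.2.** Let $n$, $m$ and $f$ be as in Theorem 4.1, and let $a$ be given by (12). Almost surely, (14) holds and, for $k=1,\dots,m$, the set

$$\{u\in U(a);\ w(f(u)+a)\text{ has at least }k\text{ singular points}\}$$

has $\sigma$-finite $\mathcal H^{m-k}$-measure.

*Proof.* Apply Theorem 3.1 with $\mathcal D=\operatorname{span}\{h_l\}$ and $k=1,\dots,m+1$. Fix $\mathcal Z$ and $B$. The set of $a$ for which $Z(a)$ violates the conclusion of (13) is Borel. Indeed, $\{a;\ Z(a)\ne\emptyset\}$ is closed, and the approximating Hausdorff measures of $Z(a)$, defined by finite open covers, are upper semicontinuous in $a$.

Choose $N$ with $E\subset\operatorname{span}\{h_1,\dots,h_N\}$. By (13) and Fubini's theorem, the exceptional set meets each translate of this span in a Lebesgue null set. Conditioning on the $t_l$ with $l>N$ shows that it has probability zero. It remains to take the union over countably many $\mathcal Z$ and $B$, and to project onto the variable $u$, which does not increase Hausdorff measure. □

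We return to the optimization problem. Mignot's theory [9] connects differentiability of the state with strict complementarity; see also [11]. A finite singular set is too small to obstruct it.

**Corollary 4.1.** Let $f:\mathbb R^m\to X$ and $\Phi:\mathbb R^m\times L^2(\Omega)\to\mathbb R$ be $C^1$-mappings, and let $a$ satisfy (14). Then $J(u)=\Phi(u,w(f(u)+a))$ is a $C^1$-function on $U(a)$. Thus $\partial J(u)=\{\mathrm DJ(u)\}$, and for $v\in\mathbb R^m$

$$\mathrm DJ(u)v=\mathrm D_u\Phi\,v-\int_{\partial\Omega}\frac{\partial\pi}{\partial\nu}\,\mathrm Df(u)v .$$

Here $\nu$ is the outer normal, $\Lambda=\Lambda(f(u)+a)$, and $\pi\in H^1_0(\Omega\setminus\Lambda)$ solves $-\Delta\pi=\mathrm D_w\Phi$ in $\Omega\setminus\Lambda$.

*Proof.* By Lemma 3.1(b), $J$ is strictly differentiable at every $u\in U(a)$, with

$$\mathrm DJ(u)v=\mathrm D_u\Phi\,v+\int_\Omega\mathrm D_w\Phi\;V_{\mathrm Df(u)v}.$$

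Hence $J$ is $C^1$ and its generalized gradient is a singleton [3; § 2.2]. Green's formula gives the stated expression. □

**Remark 4.1.** The bounds cannot be improved. Write $x=(x',x_n)$, and choose coordinates and distinct points $z_i=(z_i',0)\in\Omega$, $i=1,\dots,m$. Let $H$ be the harmonic polynomial, even in $x_n$, with $H(x',0)=\prod_i|x'-z_i'|^2$. For small $\delta>0$, the function $w_0=x_n^2/2+\delta H$ satisfies $\Delta w_0=1$ and is positive on $\overline\Omega$ except for nondegenerate zeros at the $z_i$.

Take harmonic polynomials $g_i$ with $g_i(z_l)=\delta_{il}$, and let $f(u)$ be the trace of $w_0+\sum u_ig_i$. For small $u$ and $a$, the solution of $\Delta w=1$ with boundary values $f(u)+a$ has one local minimum near each $z_i$. By the inverse function theorem, the $m$ minimum values are local coordinates in $u$. If $k$ of them are zero and the others are positive, this function solves the obstacle problem and has exactly $k$ contact points, all singular. So for *every* small $a$, some control has $m$ singular points, and the controls with $k$ singular points contain a manifold of dimension $m-k$.

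**Remark 4.2.** Only Lipschitz dependence on the control is needed in Theorems 4.1 and 4.2, whereas the genericity theorems of [12] assume $m$ derivatives. On the other hand, we treat only the Laplacian with a constant load, and the perturbation ranges over an infinite-dimensional space. We make no assertion about a prescribed monotone family as in [6]. Nor have we shown that, for $m=1$, the countable set of singular times is locally finite.
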